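# Efficient hybrid learning for convex reward classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batch learning of a controller from immediate reward, with independent and identically distributed states, $K$ actions, and a class of bounded reward models that contains the true one. The standard reductions to supervised learning need either the models or a class of controllers to be learnable. Hybrid strategies need less, but no general way of computing them efficiently has been available.

We show that for *convex* classes a least-squares oracle suffices. Suppose some learner, with unlimited computation, guarantees expected regret $\gamma$ from $n$ examples under every state distribution. Then one fixed procedure, given $n$ and $\gamma$, guarantees expected regret $O(K^{5/2}\sqrt\gamma)$ from $K(n+1)/\gamma^4$ examples, using polynomially many oracle calls per decision. This holds even when the rewards cannot be estimated and the optimal controllers have infinite VC-dimension.

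For learners that access the class only through an oracle, both the square root and a structural assumption such as convexity are necessary. With two actions, beating the square root can take exponential resources, even if the oracle minimizes arbitrary convex losses. Without convexity, exponential resources can be needed to get below a constant regret, even if the oracle minimizes arbitrary additive losses.

## Introduction

Much of the theory of learning from reward is about reductions: one supplies a routine for supervised learning and gets back a routine that learns to act. For immediate reward, now usually called the contextual bandit problem, there are two established reductions. *Direct-control* methods search a class of controllers with a classification oracle, and pay for the complexity of that class (Dudík *et al.* 2011; Agarwal *et al.* 2014). *Model-based* methods fit a class of reward models with a regression oracle, and pay for the error of the fit (Foster & Rakhlin 2020; Simchi-Levi & Xu 2022).

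Schuurmans and Greenwald (1999) showed that both approaches can waste data. They proposed a hybrid that uses the models to select a small *cover* of actions in each state and explores only within it. They proved a worst-case optimality result for one state with deterministic 0-1 rewards, sketched an extension to many states, and set computation aside. The statistical side of this idea has since been developed much further. Chen *et al.* (2024) bound data-complexity using fractional covers, and Di *et al.* (2026) nearly determine it for convex offline bandits. These results do not give reductions to supervised learning, which leaves two questions.

**Universality:** Can one efficient procedure, given only a routine for fitting models, learn a good controller whenever *any* procedure can?

**Accuracy:** How much accuracy is lost by insisting on efficiency?

We answer both for convex classes with finitely many actions. Our main result, Proposition 5, turns a least-squares oracle into a learner that competes with every other learner. It pays a polynomial factor in data, and replaces regret $\gamma$ by $O(K^{5/2}\sqrt\gamma)$. Proposition 7 shows that no polynomial oracle reduction can improve the square root. Proposition 8 shows that universality fails for general classes, even with a much stronger oracle.

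The procedure begins by fitting the class to pure noise. If the comparison between two actions does not respond to the noise, it can be learned by regression. If it does respond, we do not learn it at all, and instead consult the *average* of the fits to noise. This is safe because of convexity. Were the average often misleading, we could move the overfitting onto ties between optimal actions and obtain a problem that defeats every learner.

The closest earlier result is that of Daskalakis and Golowich (2024), who give oracle-efficient learners for partial concept classes (Alon *et al.* 2021), where uniform convergence also fails. A two-action reward class resembles a partial concept class whose undefined points are the ties. In their setting, however, undefined points either do not occur or count as errors. In ours they cost nothing and fill the sample with noise, and Proposition 8 shows that this difference matters.

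We first formalize the problem and isolate the case in which fitting a model works. We then show how to compute covers that put us in this case, and combine the two steps into a hybrid learner. The lower bounds come last.

## Formulation

Let $A=\{1,\dots,K\}$ with $K\ge2$. We take the state space $S$ to be countable, to avoid questions of measurability. No upper bound depends on its size. Let $M$ be a nonempty class of models $m:S\times A\to[0,1]$.

A *world* consists of a state distribution $\mathrm P_S$, a model $m_w\in M$, and for each pair $(s,a)$ a reward distribution on $[0,1]$ with mean $m_w(s,a)$. In each training round the learner sees a fresh state, chooses an action, and receives an independent reward. It must then act in a fresh test state. For $y\in\mathbb R^K$ write
$$\operatorname{gap}(y,a)=\max_b y(b)-y(a).$$
The learner's *regret* is the expectation of $\operatorname{gap}(m_w(s,\cdot),a)$ for the test state $s$ and its chosen action $a$.

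The *data-complexity* $n^*(\gamma)$ is the least number of rounds with which some learner has regret at most $\gamma$ in every world. This learner may be randomized, tailored to $M$, and computationally unbounded.

The class is *convex* if it is closed under pointwise mixtures. We assume that its restriction to any finite set of states is closed, so that minima exist. A *regression oracle* takes a finite list of triples $\langle s,a,y\rangle$ with real targets $y$. It returns the fitted values of a model in $M$ that minimizes $\sum(m(s,a)-y)^2$.

**Problem: Batch oracle learning.** Given $\gamma\in(0,1)$, an integer $n\ge n^*(\gamma)$, and a regression oracle for a convex class $M$, obtain small regret with resources polynomial in $n$, $K$ and $1/\gamma$. Arithmetic has unit cost, and the oracle may be called after the test state is seen.

Our regret bound is trivial for $\gamma>2^{-20}$. Until the section on lower bounds we therefore fix
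$$\gamma\le2^{-20},\qquad N=\lceil K(n+1)/\gamma^4\rceil .$$
In particular $N\ge2^{80}$ and $N\gamma^2\ge\sqrt N$.

All computations take place on a pool of states $x_1,\dots,x_N$, possibly with repetitions. Let $F\subseteq[0,1]^{N\times K}$ be the compact convex set of tables that $M$ induces on the pool. Write $f_i$ for row $i$ of a table $f$, and $m$ for the true table.

An *edge* at index $i$ is a triple $e=(i,a,b)$ with $a<b$, and we put $f(e)=f_i(a)-f_i(b)$. For a set of edges $U$ and a nonempty $V\subseteq F$, define
$$\|f\|_U^2=\sum_{e\in U}f(e)^2,\qquad \operatorname{Rad}(V,U)=\mathrm E\sup_{f\in V}\sum_{e\in U}\sigma_ef(e),$$
where the $\sigma_e$ are independent uniform signs. By Jensen's inequality, this Rademacher complexity is nondecreasing in $U$.

The learner stores what it has learned as a list of at most $N$ *balls* $(U_\ell,\hat f^\ell,\lambda_\ell)$, with centers $\hat f^\ell\in F$ and radii $\lambda_\ell\ge1$. The list defines nested convex sets
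$$V(u)=\{f\in F:\ \|f-\hat f^\ell\|_{U_\ell}\le u\lambda_\ell\text{ for all }\ell\},\qquad u=1,2,3.$$
Keeping three sets lets us absorb optimization error.

**Proposition 1.** Let $u\in\{1,2\}$ with $V(u)\neq\emptyset$. Let $q$ be a linear or convex quadratic function with coefficients bounded by $\operatorname{poly}(N)$. A deterministic routine, using $\operatorname{poly}(N)$ operations and oracle calls, finds $f\in V(u+1)$ with $q(f)\le\min_{V(u)}q+1$.

(Proof) Regression with a table of targets $w/\eta$ maximizes $\langle w,f\rangle-\eta\|f\|_2^2/2$ over $F$. One call therefore maximizes a linear function to within $\eta NK/2$, for any $\eta>0$.

We use the following guarantee for the Frank–Wolfe method (Frank & Wolfe 1956; Jaggi 2013, Theorem 1). Let a convex function have a $\Lambda$-Lipschitz gradient on a compact convex set of diameter $d$. Then $j$ steps, each solving a linear problem to within $\Lambda d^2/(j+2)$, give a feasible point within $4\Lambda d^2/(j+2)$ of the minimum.

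Choose $W=\operatorname{poly}(N)$ at least one larger than the range of $q$ on $[0,1]^{N\times K}$. Minimize
$$q(f)+W\sum_\ell\Big(\max\{0,\ \|f-\hat f^\ell\|_{U_\ell}^2/\lambda_\ell^2-u^2\}\Big)^2$$
over $F$ to within 1. This function is convex, with $\Lambda,d\le\operatorname{poly}(N)$. The penalty vanishes on $V(u)$, so the result has $q(f)\le\min_{V(u)}q+1$ and the sum is at most 1. Each ratio is thus at most $u^2+1\le(u+1)^2$. ∎

We always run this routine for a preset number of steps, so it returns a point of $F$ even if $V(u)$ is empty.

## Model-based learning

The obvious use of the oracle is to fit the observed rewards and act greedily. This can fail on a convex class that is easy to learn.

Take two actions and infinitely many states, one of them called $s_0$. Action 2 always has mean $1/2$. For action 1 let
$$m(s_0,1)=\tfrac12+\tfrac{1-2\theta}8,\qquad m(s,1)=\tfrac12+u(s)-z(s)\quad(s\ne s_0),$$
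where $0\le\theta\le1$, $0\le u(s)\le\theta/2$, $z(s)\ge0$ and $\sum_sz(s)\le1/2$. This class is convex. The gaps of action 1 sum to less than 1 over all states, so Proposition 6 below gives $n^*(\epsilon)=O(\epsilon^{-3})$.

Now let the truth be $\theta=0$ and $u=z=0$, with Bernoulli rewards and uniformly random training actions. Give $s_0$ probability $1/2$, and spread the rest so thinly that other states are unlikely to repeat. Raising $\theta$ lets $u$ fit the successes in those states. After optimizing $u$ and $z$, the average squared error tends, up to a positive factor and an additive constant, to
$$(1-\theta)^2/8+\theta^2/16.$$
The minimum is at $\theta=2/3$, which selects the wrong action in $s_0$. So the worst-case regret does not tend to zero.

The other standard devices do not help here. The optimal controllers shatter every finite subset of $S\setminus\{s_0\}$. Each action is uniquely optimal in each state for some model, so minimal covers exclude nothing.

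Regression does work if it is confined to a set of edges with small Rademacher complexity. To estimate edges, we explore as follows. In state $x_i$, draw an ordered pair $(a,b)$ of distinct actions uniformly, play $a$, and observe the reward $r$. Call $(a,b,r)$ the *record* at $i$, and let $e_i$ be the edge at $i$ joining $a$ and $b$.

**Procedure: Fit.** The inputs are a set of indices $I$, a set $U$ of edges at those indices, a list of balls, and a probability $p$. *Open* each index of $I$ independently with probability $p$. At an opened index set $Y(e_i)=\pm K(K-1)r/p$, with the plus sign if $a<b$. Set $Y(e)=0$ on all other edges. Return the table $\hat f$ given by Proposition 1 for $u=1$ and $q(f)=\sum_{e\in U}(f(e)-Y(e))^2$.

**Proposition 2.** Fix the pool and the inputs, and let the records at $I$ be drawn independently as above. Suppose that $m\in V(1)$ and $\operatorname{Rad}(V(2),U)\le3K^2N\rho$, where $\rho\ge\gamma$. Then with probability at least $1-1/N$,
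$$\|\hat f-m\|_U\le4K^2\sqrt{N\rho/p}.$$

(Proof) We have $\hat f\in V(2)$ and $q(\hat f)\le q(m)+1$. Expanding the squares gives $\|\hat f-m\|_U^2\le2Z+1$, where
$$Z=\sup_{f\in V(2)}\sum_{e\in U}\big(Y(e)-m(e)\big)\big(f(e)-m(e)\big).$$
Since $\mathrm EY(e)=m(e)$, the contributions of different indices are independent and centered. Each index has at most one nonzero $Y(e)$, of magnitude at most $K^2/p$.

Symmetrization, the contraction principle and monotonicity in $U$ now give
$$\mathrm EZ\le\frac{2K^2}p\operatorname{Rad}(V(2),U)\le\frac{6K^4N\rho}p.$$
(For these standard inequalities and the next, see Boucheron, Lugosi, & Massart 2013.) Changing the data at one index changes $Z$ by at most $4K^2/p$. By the bounded differences inequality, $Z\le7K^4N\rho/p$ except with probability $\exp(-K^4N\rho^2/8)\le1/N$. In that case $2Z+1\le16K^4N\rho/p$. ∎

## Covering

We now need a set of edges that is small enough for Fit, yet connects enough actions to contain a good one. As in Schuurmans and Greenwald (1999), the result is a cover for each state. Our covers need not be small, and for any one model they may fail at some states. We find them by probing the class with random signs, a device also used in reductions from learning to refutation (Vadhan 2017; Kothari & Livni 2018).

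**Procedure: Cover.** The inputs are a set of indices $I$, a list of balls, and a threshold $\rho\in[\gamma,1]$. Let $T=\lceil1/\rho\rceil$. Let $E_1$ be the set of all edges at $I$, and give each a score of zero. For $j=1,\dots,T$:

1. For a sign vector $\sigma$ on $E_1$, let $f^{j,\sigma}$ denote the output of Proposition 1 for $u=2$ and $q(f)=-\sum_{e\in E_j}\sigma_ef(e)$.
2. Draw $N$ independent uniform sign vectors. Let $\hat t^j$ be the sample mean of $f^{j,\sigma}$. For each $e\in E_j$, add the sample mean of $\sigma_ef^{j,\sigma}(e)$ to its score.
3. Let $E_{j+1}$ contain the edges of $E_j$ whose score is less than $2\rho T$.

Return $U=E_{T+1}$ and the *center* $\hat t=\frac1T\sum_j\hat t^j$. For each $i\in I$, the edges of $U$ at $i$ form a graph on the actions. Choose a maximizer of $\hat t_i$, and return its connected component as the cover $C_i$.

**Proposition 3.** If $V(2)\ne\emptyset$, then $\hat t\in V(3)$, and with probability at least $1-1/N$ both of the following hold.

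(a) $\operatorname{Rad}(V(2),U)\le3K^2N\rho$.

(b) There are tables $f^\sigma\in F$, indexed by the sign vectors on $E_1$, such that $\|\mathrm Ef^\sigma-\hat t\|_\infty\le\gamma$ and $\mathrm E[\sigma_ef^\sigma(e)]\ge\rho$ for every $e\in E_1\setminus U$.

(Proof) The center is an average of members of $V(3)$. The procedure computes at most $N^4$ scalar sample means. Apply Hoeffding's inequality in each pass, conditional on the earlier passes. All the means are accurate to within $\gamma$, except with probability $2N^4e^{-\sqrt N/2}\le1/N$. Assume this, and regard the sets $E_j$ as fixed.

Put
$$f^\sigma=\frac1T\sum_jf^{j,\sigma},\qquad\kappa_e^j=\mathrm E[\sigma_ef^{j,\sigma}(e)],\qquad\kappa_e=\frac1T\sum_j\kappa_e^j.$$
If $e\notin E_j$, then $f^{j,\sigma}$ does not depend on $\sigma_e$, so $\kappa_e^j=0$. Hence $\kappa_e$ is within $\gamma$ of the final score of $e$ divided by $T$. A removed edge therefore has $\kappa_e\ge2\rho-\gamma\ge\rho$, which proves (b).

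No final score exceeds $2\rho T+1$, so every edge has $\kappa_e\le2\rho+1/T+\gamma\le4\rho$. For each $j$,
$$\operatorname{Rad}(V(2),U)\le\operatorname{Rad}(V(2),E_j)\le1+\sum_e\kappa_e^j.$$
Averaging over $j$ bounds the left side by $1+2K^2N\rho$, which proves (a). ∎

The next proposition is the heart of the argument, and the only place where we use the existence of a good learner. It is known that a large Rademacher average produces a large shattered cube (Elton 1983; Mendelson & Vershynin 2003). We also need to control where the cube lies, so that we can move it onto ties between optimal actions.

**Proposition 4 (Safety).** Let $0<\mu\le1$ and $\rho=256\gamma/\mu\le1$. Suppose that $n^*(\gamma)\le n$ and that conclusion (b) of Proposition 3 holds. Then for every $f\in F$, the cover $C_i$ contains a maximizer of $f_i+\mu\hat t_i$ for all but at most
$$\beta=K(n+1)/\gamma^3$$
indices $i\in I$.

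(Proof) Suppose the conclusion fails at more than $\beta$ indices. We construct worlds in which every learner with $n$ rounds has average regret greater than $\gamma$.

*Finding ties.* At a failing index $i$, consider $(1-\nu)f_i+\nu\hat t_i$ for $\mu/(1+\mu)\le\nu\le1$. At the left endpoint no maximizer lies in $C_i$, and at the right endpoint one does. By continuity there is a value $\nu_i$ at which some $a_i\in C_i$ and some $b_i\notin C_i$ are both maximizers. In this proof, let $e_i$ be the edge joining them. Since $C_i$ is a component, $e_i\notin U$.

Cover the range of $\nu$ by at most $2/\gamma$ intervals of length $\gamma$. This gives a single $\nu\in[\mu/2,1]$ and a set $B$ of failing indices with
$$|B|>\frac{K(n+1)}{2\gamma^2},\qquad|\nu_i-\nu|\le\gamma\quad(i\in B).$$
Put $t=\mathrm Ef^\sigma$, and for $i\in B$ define the vectors
$$w_i=(1-\nu)f_i+\nu t_i,\qquad v_i=\mathrm E[\sigma_{e_i}f_i^\sigma].$$
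The vector $w_i$ is within $2\gamma$ of the tied vector in every coordinate. So $a_i$ and $b_i$ each have gap at most $4\gamma$ in $w_i$. Also $|v_i(a_i)-v_i(b_i)|\ge\rho$ by (b). For every action $c$ it follows that
$$\begin{aligned}
\operatorname{gap}(w_i+\nu v_i,c)+\operatorname{gap}(w_i-\nu v_i,c)
&\ge w_i(a_i)+w_i(b_i)+\nu\rho-2w_i(c)\\
&\ge128\gamma-8\gamma .
\end{aligned}$$
We can therefore fix a sign $\omega_i(c)$ with
$$\operatorname{gap}\big(w_i+\nu\,\omega_i(c)\,v_i,\ c\big)\ge60\gamma.\tag{1}$$

*Breaking the ties independently.* Let $k=8(n+1)$, so that $k/|B|<16\gamma^2/K<1$. For a $k$-element set $J\subseteq B$ and $\tau\in\{\pm1\}^J$, define
$$g^\tau=(1-\nu)f+\nu\,\mathrm E\big[f^\sigma\mid\sigma_{e_j}=\tau_j\text{ for all }j\in J\big].$$
By convexity $g^\tau\in F$.

Expand each entry of $f^\sigma$ in the Fourier basis $\prod_{e\in H}\sigma_e$. The conditional expectation keeps exactly the terms with $H\subseteq\{e_j:j\in J\}$. For $i\in J$ we can thus write
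$$g_i^\tau=w_i+\nu\tau_iv_i+\nu\Delta_i^\tau,$$
where $\Delta_i^\tau$ collects the surviving terms other than $H=\emptyset$ and $H=\{e_i\}$.

Choose $J$ uniformly, and then $i$ uniformly in $J$. Each of these other terms can survive only if a particular index $j\ne i$ lies in $J$. Given $i$, this has probability at most $k/|B|$. The squared nonconstant coefficients of an entry sum to its variance, which is at most $1/4$. For uniform $\tau$, Parseval's identity gives
$$\mathrm E\|\Delta_i^\tau\|_2^2\le\frac{Kk}{4|B|}\le4\gamma^2.$$
Fix a set $J$ for which $\mathrm E_{i,\tau}\|\Delta_i^\tau\|_\infty\le2\gamma$. The gap is nonnegative and 2-Lipschitz in the maximum norm, so (1) implies
$$\operatorname{gap}(g_i^\tau,c)\ge60\gamma\,\mathbf 1[\tau_i=\omega_i(c)]-2\|\Delta_i^\tau\|_\infty.\tag{2}$$

*Defeating the learner.* Draw $\tau$ uniformly. Let the true model have table $g^\tau$, let the rewards be Bernoulli, and let each state be $x_i$ for a uniform $i\in J$. Take any learner that uses at most $n$ rounds. Fix its random seed and its training states, which are independent of $\tau$.

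Its controller $c:S\to A$ is now determined by at most $n$ reward bits. Hence the sign vector $(\omega_i(c(x_i)))_{i\in J}$ lies in a list of at most $2^n$ vectors that does not depend on $\tau$. By Hoeffding's inequality, the probability that some vector in the list agrees with $\tau$ in fewer than $k/4$ places is at most $2^ne^{-k/8}<1/2$.

The expected fraction of agreements is therefore at least $1/8$. By (2), the learner's average regret is at least $60\gamma/8-4\gamma>\gamma$. This contradicts $n^*(\gamma)\le n$. ∎

## Hybrid learning

Proposition 4 exposes a tradeoff. A small $\mu$ makes the covers nearly optimal, but makes $\rho$ large and the fit inaccurate. A large $\mu$ is harmless only if the center already approximately agrees with the truth about which actions are good. We therefore alternate the two procedures. Each fit restricts the possible centers enough to let us double $\mu$.

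**Procedure: Hybrid-learn.** Collect $N-1$ training states and their records. Given the test state, insert it at a uniformly random position $i^*$ to form the pool. Put $L=1+\lceil\log_2(1/\sqrt\gamma)\rceil$ and
$$\mu_\ell=2^{\ell-L},\qquad\rho_\ell=\frac{256\gamma}{\mu_\ell},\qquad p_\ell=\frac{\sqrt{\mu_\ell}}8,\qquad\lambda_\ell=4K^2\sqrt{N\rho_\ell/p_\ell}.$$
Start with $I_1=\{1,\dots,N\}$ and an empty list of balls. For $\ell=1,\dots,L$:

1. Run Cover on $I_\ell$ with threshold $\rho_\ell$, obtaining edges $U_\ell$ and covers $C_i^\ell$.
2. Run Fit on $I_\ell$ and $U_\ell$ with probability $p_\ell$, but never open $i^*$. Call the result $\hat f^\ell$.
3. Add $(U_\ell,\hat f^\ell,\lambda_\ell)$ to the list. Let $I_{\ell+1}$ be the indices of $I_\ell$ that were not opened.

Play an action in $C_{i^*}^L$ that maximizes $\hat f_{i^*}^L$.

Since $\sqrt\gamma/2<\mu_1\le\sqrt\gamma$, every threshold lies in $[\gamma,1]$, as Cover requires.

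**Proposition 5 (Universality).** Let $M$ be convex and let $n\ge n^*(\gamma)$. Hybrid-learn uses at most $K(n+1)/\gamma^4$ training rounds. It makes each decision with a number of operations and regression calls polynomial in $n$, $K$ and $1/\gamma$. In every world its regret is $O(K^{5/2}\sqrt\gamma)$, with an absolute implied constant.

(Proof) The resource bounds follow from Proposition 1.

*Passing to the pool.* We use a permutation argument in the manner of Haussler, Littlestone, and Warmuth (1994). Consider a symmetric experiment in which all $N$ independent states have records and every index may be opened. For $i\in I_L$, let $c_i$ maximize $\hat f_i^L$ over $C_i^L$.

The actual procedure is this experiment with an independent uniform $i^*$, conditioned on $i^*$ never being opened. That event has probability at least $1-\sum_\ell p_\ell\ge1/2$. The regret is therefore at most
$$\frac2N\,\mathrm E\sum_{i\in I_L}\operatorname{gap}(m_i,c_i),\tag{3}$$
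with the expectation taken in the symmetric experiment.

Let $V_\ell(u)$ be the sets defined by the list at the start of stage $\ell$. Condition on the pool and on all computations before the $\ell$th call to Fit. The records at $I_\ell$ have not been read, so they retain their original independent distributions.

Induction with Propositions 2 and 3 now shows that, with probability at least $1-2L/N$, their conclusions hold and $m\in V_\ell(1)$ at every stage. The remaining event contributes at most $4L/N=O(\sqrt\gamma)$ to (3). We assume from now on that it does not occur.

*The loss within covers.* Define
$$\operatorname{loss}_\ell(f)=\sum_{i\in I_\ell}\min_{a\in C_i^\ell}\operatorname{gap}(f_i,a),$$
$$D_\ell=\sup_{f,g\in V_\ell(3)}\ \sum_{i\in I_\ell}\min_a\big[\operatorname{gap}(f_i,a)+\mu_\ell\operatorname{gap}(g_i,a)\big].$$
The minimizers of the bracket are exactly the maximizers of $f_i+\mu_\ell g_i$. Take $g$ to be the center at stage $\ell$, which lies in $V_\ell(3)$. Since gaps are at most 1, Proposition 4 gives
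$$\operatorname{loss}_\ell(f)\le D_\ell+\beta\qquad\text{for all }f\in V_\ell(3).\tag{4}$$

Next let $f,g$ be any tables. Let $a_i$ and $b_i$ maximize $f_i$ and $g_i$ respectively over $C_i^\ell$. Then
$$g_i(b_i)-g_i(a_i)\le(g_i-f_i)(b_i)-(g_i-f_i)(a_i).$$
The right side is at most the sum of $|g(e)-f(e)|$ along a simple path in $U_\ell$ from $a_i$ to $b_i$. Over all $i$, these paths use at most $KN$ distinct edges. By the Cauchy–Schwarz inequality,
$$\sum_{i\in I_\ell}\operatorname{gap}(g_i,a_i)\le\operatorname{loss}_\ell(g)+\sqrt{KN}\,\|f-g\|_{U_\ell}.\tag{5}$$

*The recursion.* Choosing an action optimal for $f_i$ shows that $D_1\le\mu_1N\le\sqrt\gamma\,N$. Any $f,g\in V_{\ell+1}(3)$ lie in $V_\ell(3)$ and satisfy $\|f-g\|_{U_\ell}\le6\lambda_\ell$. Use the actions $a_i$ above in the definition of $D_{\ell+1}$, and enlarge the sum from $I_{\ell+1}$ to $I_\ell$. Then (4) and (5) give
$$D_{\ell+1}\le(1+\mu_{\ell+1})(D_\ell+\beta)+6\mu_{\ell+1}\sqrt{KN}\,\lambda_\ell .$$
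Our parameters satisfy
$$\sqrt{KN}\,\lambda_\ell\le182\,K^{5/2}N\sqrt\gamma\;\mu_\ell^{-3/4}.$$
The last term of the recursion is thus $O(K^{5/2}N\sqrt\gamma\,\mu_\ell^{1/4})$, and these bounds form a geometric series. Also $\prod_\ell(1+\mu_\ell)\le e^2$ and $L\beta\le L\gamma N=O(\sqrt\gamma\,N)$. Hence $D_L=O(K^{5/2}N\sqrt\gamma)$.

Finally, apply (5) with $f=\hat f^L$ and $g=m$, and then (4):
$$\sum_{i\in I_L}\operatorname{gap}(m_i,c_i)\le D_L+\beta+\sqrt{KN}\,\lambda_L=O(K^{5/2}N\sqrt\gamma).$$
Substituting in (3) completes the proof. ∎

To obtain regret $\epsilon$, take $\gamma$ to be a small constant times $\epsilon^2/K^5$. It follows that if a family of convex classes has polynomial data-complexity and a polynomial-time regression routine, then it can be learned in polynomial time. The procedure never simulates the learner with which it competes.

## Lower bounds

We now show that the square root cannot be improved and that convexity cannot be dropped. A *$Q$-bounded learner* knows $S$ and $A$ but sees $M$ only through an oracle. It uses at most $Q$ training rounds and at most $Q$ oracle calls up to its test decision. Its other computation is unlimited, and the oracle may return an entire model.

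Exponential oracle lower bounds are known for online learning (Hazan & Koren 2016), and bandits with exponentially many actions can be hard even when fitting is easy (Brukhim *et al.* 2025). Our examples have two actions and independent states. They hide the true model behind decoys that fit each query at least as well, a technique also used by Dughmi and Pour (2026) and Okoroafor (2026).

We first record why the examples are easy for a learner that knows the class.

**Proposition 6.** Let $K=2$, $\alpha\ge0$ and $k\ge1$, and fix three controllers. Suppose that for each $m\in M$ one of them, $c$, satisfies
$$\operatorname{gap}(m(s,\cdot),c(s))\le\alpha+z(s)\quad\text{for all }s,$$
for some $z\ge0$ with $\sum_sz(s)\le k$. Then $n^*(\alpha+\epsilon)=O(k/\epsilon^3)$ for $0<\epsilon\le1$.

(Proof) Let $j=\lceil36/\epsilon^2\rceil$, and play uniformly random actions for $n_0=\lceil3kj/\epsilon\rceil$ rounds. The value $2r$ after action 1, or $-2r$ after action 2, is an unbiased estimate of $m(s,1)-m(s,2)$. Modify all three controllers to follow the sign of the mean estimate in each state seen at least $j$ times. The expected gap in such a state is at most $2/\sqrt j\le\epsilon/3$.

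For fixed $s$, exchangeability bounds by $j/(n_0+1)$ the probability that the test state is $s$ and was seen fewer than $j$ times. The modified $c$ therefore has regret at most $\alpha+2\epsilon/3$. A further $O(1/\epsilon^2)$ uniformly random rounds estimate the values of the three modified controllers well enough to select one at an additional expected cost of $\epsilon/3$. ∎

A *convex-loss oracle* minimizes any given finite convex function of the table $(m(s,a))$. Regression is a special case.

**Proposition 7 (The square root is necessary).** Let $0<\gamma\le1/6$ and $Q\ge2$. There is a family of convex two-action classes on a common finite state space, each equipped with a convex-loss oracle, with the following properties. Every class has $n^*(\gamma)=O(\gamma^{-3}\log Q)$. Every $Q$-bounded learner has regret at least $\sqrt\gamma/6$ in some world of some class.

(Proof) Let $b=\sqrt{\gamma/3}\le1/4$, $k=\lceil\ln(100Q)/b\rceil$ and $|S|=k+100(Q+1)^2$. Identify $g\in[-1,1]^S$ with the model whose two means in state $s$ are $(1+g(s))/2$ and $(1-g(s))/2$. The decoys are
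$$G_0=\{u+z:\ \|u\|_\infty\le2b^2,\ \|z\|_\infty\le2b,\ \|z\|_1\le2bk\}.$$
For $v\in\{\pm1\}^S$, let $G_v$ be the convex hull of $G_0$ and $bv$.

Under any model of $G_v$, the controller that follows $v$ has gaps at most $2b^2+|z(s)|$, where $\|z\|_1\le2bk=O(\log Q)$. Proposition 6 with $\epsilon=b^2$ gives the bound on $n^*(\gamma)$.

For each query, fix a minimizer over $G_0$. The oracle for $G_v$ returns it whenever it is also a minimizer over $G_v$. Draw $v$ uniformly, and use the true model $bv$ with uniform states and Bernoulli rewards.

Under either action, a reward in state $s$ is equivalent to a sign $y_s$ with mean $bv_s$. Draw one such sign for every state in advance. Consider an *ideal run* in which every reward is determined by $y$ and every query receives its fixed answer from $G_0$. This run depends on $v$ only through $y$. Given $y$, the $v_s$ are independent with means $by_s$. The test action is therefore wrong with probability at least $(1-b)/2\ge3/8$.

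Consider a query $\phi$ of the ideal run, with answer $f$. By optimality, $\phi$ has a subgradient $-w$ at $f$ such that
$$\langle w,f\rangle=\max_{g\in G_0}\langle w,g\rangle=2b^2\|w\|_1+2bH,$$
where $H$ is the sum of the $k$ largest $|w_s|$. The answer remains valid for $G_v$ if $\langle w,bv\rangle\le\langle w,f\rangle$. This is automatic when $w=0$.

Otherwise, let $X$ be the sum of $w_s(v_s-by_s)$ over the states outside the largest $k$. Then $\langle w,v\rangle\le H+b\|w\|_1+X$, and the squared weights in $X$ sum to at most $H\|w\|_1/k$. By Hoeffding's inequality, the answer is invalid with conditional probability at most
$$\Pr\{X>H+b\|w\|_1\}\le\exp\Big(-\frac{k(H+b\|w\|_1)^2}{2H\|w\|_1}\Big)\le e^{-2bk}\le\frac1{100Q}.$$
The real and ideal runs can be coupled to agree unless an answer is invalid or a state repeats. These events have probabilities at most $1/100$ and $1/200$. The real test action is thus wrong with probability at least $1/3$. For some $v$ the regret is at least $b/3\ge\sqrt\gamma/6$. ∎

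For fixed $\gamma$, any polynomial in $\gamma^{-3}\log Q$ is eventually smaller than $Q$. No polynomial increase in data or oracle calls can therefore improve the exponent $1/2$ in Proposition 5.

An *additive-loss oracle* minimizes $\sum_s\phi_s(m(s,\cdot))$ for arbitrary real functions $\phi_s$. This includes regression under any per-example loss. It also includes cost-sensitive classification over the models' greedy controllers, with ties broken in a fixed order.

**Proposition 8 (Convexity cannot be dropped).** Let $Q\ge2$. There is a family of two-action classes of deterministic 0-1 models on a common finite state space, each equipped with an additive-loss oracle, with the following properties. Every class has $n^*(\epsilon)=O(\epsilon^{-3}\log Q)$ for all $0<\epsilon\le1$. Every $Q$-bounded learner has regret at least $1/20$ in some world of some class.

(Proof) Let $k=\lceil\log_2(100Q)\rceil$ and $|S|=k+100(Q+1)^2$. The decoy class $M_0$ contains the 0-1 models that have reward vector $(1,0)$ in at most $k$ states, and those that have $(0,1)$ in at most $k$ states. For any 0-1 model $h$, put $M_h=M_0\cup\{h\}$. Proposition 6 applies with $\alpha=0$, using the two constant controllers and an optimal controller for $h$.

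As before, the oracle returns a fixed minimizer over $M_0$ whenever that answer is valid. Let the states be uniform and the true model be $h$. Draw the values $h(s,1)$ as independent fair bits. Set $h(s,2)=h(s,1)\oplus X_s$, where the $X_s$ are further independent bits with mean $1/8$.

In the ideal run, all queries are answered from $M_0$. Condition on the training and test states being distinct, which has probability at least $199/200$. The observed rewards are then independent fair bits, independent of $(X_s)_{s\in S}$ and of the reward vector at the test state. So the queries are independent of the $X_s$, and the test action has gap 1 with probability $1/16$.

For a query $(\phi_s)$, define
$$\phi_s^0=\min\{\phi_s(0,0),\phi_s(1,1)\},\qquad u_s=\max\{0,\ \phi_s^0-\phi_s(1,0),\ \phi_s^0-\phi_s(0,1)\}.$$
Relative to the loss $\sum_s\phi_s^0$, the model $h$ saves at most $\sum_su_sX_s$.

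Let $H$ be a set of $k$ states with the largest $u_s$. A decoy can use the best reward vector at each state of $H$. Elsewhere it can use ties together with either $(1,0)$ alone or $(0,1)$ alone. The better choice saves at least $\sum_{s\in H}u_s+\frac12\sum_{s\notin H}u_s$ in total. The ideal answer is therefore invalid only if
$$\sum_{s\in H}u_s(X_s-1)+\sum_{s\notin H}u_s(X_s-\tfrac12)>0.$$
Put $u_*=\min_{s\in H}u_s$. This inequality is impossible if $u_*=0$. Otherwise it implies $Z>0$, where
$$Z=\sum_{s\in H}(X_s-1)+\sum_{s\notin H}\frac{u_s}{u_*}(X_s-\tfrac12).$$
Now $\mathrm Ee^{X_s-1}=\frac18+\frac7{8e}<\frac12$. Also $\mathrm Ee^{x(X_s-1/2)}\le1$ for $0\le x\le1$, since this function is convex in $x$ and at most 1 at both endpoints. Hence $\Pr\{Z>0\}\le\mathrm Ee^Z\le2^{-k}$.

The probability that any answer is invalid is thus at most $1/100$. The real regret, averaged over $h$, is at least $\frac{199}{200}\cdot\frac1{16}-\frac1{100}>\frac1{20}$. ∎

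## Conclusions

For convex reward classes with finitely many actions, the ability to fit a model is enough to learn a good controller whenever the data permit it, even if the fitted model itself is useless. Covering followed by regression is a universal strategy in this sense, provided the covers are chosen by how the class responds to noise. For oracle learners with polynomial resources, the worst-case price in accuracy is a square root, up to factors depending on $K$. For general classes there is no such reduction, even with two actions and deterministic rewards.

**Future work.** Our polynomial factors are large, and we have not tried to optimize them. Natural next steps are to (1) determine the least overhead in data, (2) produce a controller that makes no oracle calls at test time, (3) obtain comparable guarantees for cumulative regret, and (4) replace the oracle lower bounds by hardness results for explicit classes.
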